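\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{open}{Open Problem}

\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\MSC}{\textup{\textsc{Max-Sur-CSP}}}
\newcommand{\MC}{\textup{\textsc{Max-CSP}}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}
\title{A Trichotomy for Maximum Surjective Constraint Satisfaction over Closed Three-Element Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
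In $\MSC(\B)$ we look for an assignment that uses every element of the template $\B$ and satisfies as many constraints as possible. Bach and Zhou showed that on three elements this problem has a PTAS or is APX-complete, and asked whether the PTAS case splits into polynomial-time and NP-hard problems. We prove this trichotomy, with explicit criteria, for every 3-element template that is \emph{closed}, that is, contains all nonempty relations of arity at most 9 that are primitive positive definable in it. Assuming P$\neq$NP, this determines exactly which polymorphisms on three elements guarantee that an optimum can be found in polynomial time. We also prove the trichotomy on every finite domain for closed templates that contain the unary relations $\{0,a\}$ for all $a$. Our algorithms need no closure assumption. The trichotomy does need one: under the randomized Exponential Time Hypothesis, it fails for a 3-element template with two relations.
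\end{abstract}

\section{Introduction}

The constraint satisfaction problem CSP$(\B)$ asks whether a given structure maps homomorphically to a fixed finite template $\B$. It is always in P or NP-complete, and the polymorphisms of $\B$ decide which \cite{Bul,Zhuk}. Its optimization version $\MC(\B)$ is always in PO or NP-hard \cite{TZ}.

Much less is known when the solution has to be surjective. The usual reduction to cores is not available, and an auxiliary variable in a gadget may supply a missing value on its own. Even the No-Rainbow-Coloring problem on three elements was shown to be NP-hard only by a special construction \cite{ZhukNR}.

Bach and Zhou \cite{BZ} introduced the maximization problem $\MSC(\B)$. Their main theorem says that on two and three elements it has a PTAS or is APX-complete. They asked for a trichotomy on these domains among PO, NP-hard with a PTAS, and APX-hard (Open Problem~4 in \cite{BZ}). Uppman \cite{Upp} settled the Boolean case, and Fulla, Uppman and \v{Z}ivn\'y \cite{FUZ} extended his result to general cost functions. On larger domains, classifications are known for special families. Matl and \v{Z}ivn\'y \cite{MZ} treat 3-element languages that are similar to a tractable Boolean one. Kawarabayashi and Xu \cite{KX} treat trees, and Cong, Xu and Yu \cite{CXY} treat posets with a least or a greatest element.

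In this article we determine how far polymorphisms decide the question on three elements. Call a template with $d$ elements \emph{closed} if it contains every nonempty relation of arity at most $2d+3$ that its polymorphisms preserve. Every template extends to a closed one with the same polymorphisms. Our results are the following.
\begin{itemize}
\item For every closed 3-element template, $\MSC(\B)$ is in PO, or NP-hard with a PTAS, or APX-complete (Theorem~\ref{main}). It is in PO under three explicit conditions on polymorphisms. These conditions give polynomial-time algorithms for all templates on all finite domains (Theorem~\ref{alg}). Unless P$=$NP, no other clone of operations on three elements guarantees such an algorithm (Corollary~\ref{clones}).
\item The trichotomy also holds on every finite domain for closed templates that contain all unary relations $\{0,a\}$ (Theorem~\ref{lists}).
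\item Without closure, the answer to the question of Bach and Zhou is negative, assuming the randomized Exponential Time Hypothesis (Theorem~\ref{hedge}).
\end{itemize}
We do not classify the templates that are not closed, and on four or more elements we classify only the closed templates just described.

Our algorithms build on the idea of \cite{Upp,FUZ,MZ} of enumerating near-minimum cuts in the presence of the Boolean difference operation. The new point is that the graph to be cut for one value may depend on where the other values are placed. We show that polymorphisms always provide an order in which these dependencies can be resolved.

Section 2 contains the definitions. Section 3 gives the algorithms and Section 4 the reductions. Section 5 combines them into the trichotomies. Section 6 treats the template that falls outside the trichotomy, and Section 7 lists open problems.

\section{Preliminaries}

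A template $\B$ has a domain $B$ of $d\geq2$ \emph{labels} and finitely many nonempty relations. An instance has a set $V$ of at least $d$ variables and a list of $m$ constraints. The \emph{cost} of an assignment $h:V\to B$ is the number of constraints it violates, and the \emph{class} of a label $a$ is $h^{-1}(a)$. An assignment is \emph{optimal} if it is surjective and has least cost among surjective assignments. Approximation ratios refer to the number of satisfied constraints. We allow a constraint to be repeated; Remark~\ref{repeat} shows that the results also hold without repetitions, as in \cite{BZ}.

A \emph{polymorphism} is an operation $f:B^k\to B$ that preserves every relation of $\B$ when applied coordinatewise. Thus
\begin{equation}\label{pol}
\text{a constraint satisfied by $h_1,\dots,h_k$ is satisfied by $f(h_1,\dots,h_k)$.}
\end{equation}
A relation is \emph{invariant} if all polymorphisms preserve it. For nonempty relations this is equivalent to primitive positive definability \cite{Gei}. The relation \emph{generated} by a set of tuples consists of all $f(t_1,\dots,t_k)$ with $f$ a polymorphism and the $t_i$ in the set; it is invariant. We write $\hat f(x)=f(x,\dots,x)$. We write $f*g$ for the operation $f(g(\bar x_1),\dots,g(\bar x_k))$ on disjoint blocks of variables.

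\begin{definition}
A template is \emph{closed} if it contains every nonempty invariant relation of arity at most $2d+3$.
\end{definition}

A \emph{pair} is a set of two labels. For a label $o$, the \emph{difference} $x\ominus_o y$ is $o$ if $x=y$ and $x$ otherwise.

\begin{definition}
\begin{enumerate}
\item A pair $P$ is \emph{full} if $f(P^k)=B$ for some polymorphism $f$, and \emph{narrow} otherwise.
\item For $a\neq o$, an \emph{$(o,a)$-subtraction} is a binary polymorphism $s$ that agrees with $\ominus_o$ on $\{o,a\}$ and has $s(c,c)=c$ for all $c\neq a$.
\item A \emph{view} is a unary polymorphism $u$ whose image $E$ contains a label $o$ such that some binary polymorphism agrees with $\ominus_o$ on $E$, and $\{o,a\}$ is full for every $a\in E\setminus\{o\}$. It \emph{separates} $a$ and $b$ if $u(a)\ne u(b)$.
\end{enumerate}
\end{definition}

\begin{definition}\label{cond}
A template is \emph{subtractive} if one of the following holds.
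\begin{itemize}
\item[(S1)] Any two labels are separated by some view.
\item[(S2)] For some $o\neq a$ there are an $(o,a)$-subtraction and a view that separates the labels of every pair other than $\{o,a\}$.
\item[(S3)] There is a label $o$ such that for every $a\neq o$ some $(o,a)$-subtraction preserves all the sets $\{o,b\}$.
\end{itemize}
\end{definition}

A subtractive template has a constant polymorphism. For a view, take $u(x)\ominus_o u(x)$. Under (S3), compose the maps $\hat s$ of the subtractions. The following examples have domain $\{0,1,2\}$.

\begin{example}
The template with only the equality relation gives the Minimum 3-Cut problem. All operations are polymorphisms, so the identity is a view and (S1) holds.
\end{example}

\begin{example}
Take equality and $\{(0,0),(0,1),(0,2),(2,1)\}$. Every operation that maps $\{0,2\}^k$ to $0$ is a polymorphism, so the indicator function of the label $1$ is a view. The operation that maps $(2,2)$ to $0$ and every other $(x,y)$ to $x$ is a $(0,2)$-subtraction. So (S2) holds.
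\end{example}

\begin{example}\label{ex3}
Take the relations $x=1\Leftrightarrow y=1$ and
\[
w=1\ \Rightarrow\ (x=2\Leftrightarrow y=2).
\]
Describe an assignment by the classes $(X_1,X_2)$ of $1$ and $2$. The operations that send $(X_1,X_2),(Y_1,Y_2)$ to $(X_1\setminus Y_1,\,X_2)$ and to $(X_1\cap Y_1,\,X_2\setminus Y_2)$ show that (S3) holds.
\end{example}

\section{Polynomial-time algorithms for $\MSC(\B)$}

In this section we show that subtractive templates, closed or not, give problems in PO. We fix an optimal assignment $h^*$. To \emph{guess} an object means to try all of polynomially many candidates. The algorithm returns the best surjective assignment found under any guess.

We begin with a lemma on cuts. A \emph{difference system} consists of a finite set $N$ and a list of \emph{tests} $c=(N_c,\FF_c)$. Here $N_c\subseteq N$, and $\FF_c$ is a nonempty family of subsets of $N_c$ that is closed under set difference. In particular $\emptyset\in\FF_c$. A set $X\subseteq N$ \emph{passes} $c$ if $X\cap N_c\in\FF_c$, and \emph{fails} it otherwise.

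The proof uses a decomposition into highly connected parts, as in \cite{BK}. It also uses the following fact \cite{KS,NNI}: for fixed $\alpha$, the cuts of a connected multigraph with at most $\alpha$ times the minimum size can be listed in polynomial time.

\begin{lemma}\label{pieces}
Fix integers $r,p\geq1$ and a rational $\epsilon\in(0,1]$. Given a difference system with all $|N_c|\leq r$ and an integer $\lambda\geq1$, we can compute in polynomial time a list $\LL$ of subsets of $N$ with the following property. If $X$ fails at most $\lambda$ tests, then
\begin{enumerate}
\item[(a)] $X\in\LL$, or
\item[(b)] $X$ contains disjoint nonempty sets $P_1,\dots,P_p\in\LL$ such that at most $\epsilon\lambda$ tests are failed by at least one union of some of the $P_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Build a multigraph on $N$. For each test $c$, join any two elements of $N_c$ that lie in exactly the same members of $\FF_c$. The edges of $c$ form disjoint cliques. A set that passes $c$ cuts no edge of $c$, so at most $r^2\lambda$ edges leave $X$.

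The family $\FF_c$ is closed under difference and hence under intersection. Therefore every clique of $c$ that lies inside a member of $\FF_c$ is itself a member. Removing cliques one at a time gives:
\begin{equation}\label{sub}
\text{if $X$ passes $c$, $Y\subseteq X$, and no edge of $c$ leaves $Y$, then $Y$ passes $c$.}
\end{equation}

Let $\tau=\epsilon\lambda/(8p)$ and $K=r^2\lambda/\tau$. Then $K$ is a constant and $K\geq p$. Start with the single part $N$. While some part induces a subgraph with a cut of fewer than $\tau$ edges, split the part along this cut. Any $q$ of the final parts are separated from each other by $q-1$ splits, so at most $\tau q$ edges run between them.

Every cut inside a final part has at least $\tau$ edges. Hence $X$ divides at most $K$ parts, each along a cut of at most $K$ times the minimum size in that part. Let $\LL$ consist of all unions of at most $K$ sides of such cuts and at most $K$ whole parts. If $X$ contains at most $K$ whole parts, then (a) holds.

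Suppose that $X$ contains $q>K$ whole parts. The \emph{weight} of such a part is the number of edges leaving it, plus the number of tests that meet it and are failed by $X$. An edge leaving it either leaves $X$ or runs between two of the at most $q+K$ parts that meet $X$. So the total weight is at most
\[
r^2\lambda+2\tau(q+K)+r\lambda\ \leq\ 2\tau q+4\tau K\ \leq\ 6\tau q .
\]
The $p$ lightest parts $P_1,\dots,P_p$ therefore weigh at most $6\tau p\leq\epsilon\lambda$ together. A test failed by a union of them meets one of them. By (\ref{sub}), it is failed by $X$ or has an edge leaving one of them. So it is counted in their weight, and (b) holds.
\end{proof}

\begin{lemma}\label{view}
For a view $u$, we can compute in polynomial time a list that contains $u\circ h^*$ or an optimal assignment.
\end{lemma}

\begin{proof}
Let $E$ and $o$ be as in the definition, and guess $\lambda=\max\{1,\cost(h^*)\}$. Costs are integers, so a surjective assignment of cost less than $\lambda$ is optimal.

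Let $N=V\times(E\setminus\{o\})$. Encode $h:V\to E$ by the set $\{(v,h(v)):h(v)\neq o\}$. Under this encoding $\ominus_o$ becomes set difference. Each constraint gives a test, whose family encodes the satisfying assignments from its variables to $E$. This family is closed under difference by (\ref{pol}). It is nonempty because the constant $o$ is a polymorphism.

The set $X$ that encodes $u\circ h^*$ fails at most $\lambda$ tests. Apply Lemma~\ref{pieces} with $p=d^2$ and $\epsilon=1/2$. In case (a) we have found $u\circ h^*$.

In case (b), guess the sets $P_i$. For some label $a$, at least $d$ of them contain an element of the form $(v,a)$. Index $d$ such sets by the labels $\ell\in B$, say $(v_\ell,a)\in P_\ell$. The pair $\{o,a\}$ is full, so there are a polymorphism $f$ and tuples $t^\ell\in\{o,a\}^k$ with $f(t^\ell)=\ell$. Let $h_j$ be the assignment encoded by the union of the $P_\ell$ with $t^\ell_j=a$. Then $f(h_1,\dots,h_k)$ maps $v_\ell$ to $\ell$, so it is surjective. By (\ref{pol}) its cost is at most $\lambda/2$, so it is optimal.
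\end{proof}

For the next two lemmas, fix a label $o$ and a set $I\subseteq B\setminus\{o\}$. Assume that for every $a\in I$ there is an $(o,a)$-subtraction $s_a$ that preserves $\{o,b\}$ for all $b\in I$. The first lemma orders the labels. An operation $g$ is \emph{idempotent} if $\hat g$ is the identity.

\begin{lemma}\label{order}
The set $I$ can be ordered as $a_1,\dots,a_n$ so that there are idempotent binary polymorphisms $g_1,\dots,g_n$ with $g_i(a_i,o)=o$ and $g_i(a_j,o)=a_j$ for $j>i$.
\end{lemma}

\begin{proof}
It suffices to find $a_1$ and $g_1$, since we can then continue with $I\setminus\{a_1\}$. Consider the idempotent binary polymorphisms $g$ with $g(b,o)\in\{o,b\}$ for all $b\in I$, and put $\Sigma(g)=\{b\in I: g(b,o)=o\}$. These sets are closed under intersection, as the operation $g(x,g'(x,y))$ shows.

For $a\in I$, both
\[
g_a'(x,y)=s_a(x,s_a(x,y))\qquad\text{and}\qquad g_a''(x,y)=s_a(x,s_a(y,y))
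\]
are of this kind, with $a\in\Sigma(g'_a)$ and $a\notin\Sigma(g''_a)$. Let $b\in I\setminus\{a\}$. If $s_a(b,o)=b$, then $b\notin\Sigma(g'_a)$. If $s_a(b,o)=o$, then $b\in\Sigma(g''_a)$. So any two labels of $I$ are distinguished by one of the sets $\Sigma(g)$. A minimal nonempty set $\Sigma(g)$ is therefore a singleton $\{a_1\}$.
\end{proof}

\begin{lemma}\label{peel}
Given the classes under $h^*$ of all labels outside $I\cup\{o\}$, we can find an optimal assignment in polynomial time.
\end{lemma}

\begin{proof}
We use induction on $|I|$. If $I=\emptyset$, then $h^*$ is known. Otherwise order $I$ as in Lemma~\ref{order}.

Let $y_0$ be obtained from $h^*$ by replacing all labels in $I$ with $o$. We know $y_0$. It is the image of $h^*$ under the polymorphisms $\hat s_a$, so every constraint violated by $y_0$ is violated by $h^*$. Set these constraints aside, and let $\cost'$ count violations among the others. Guess $\lambda=\max\{1,\cost'(h^*)\}$ and put $\eta=\lambda/d^2$. A surjective assignment with $\cost'<\lambda$ is optimal.

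We try to find nonempty subsets $P_1,\dots,P_n$ of the classes of $a_1,\dots,a_n$, one after another. Given $P_1,\dots,P_i$, let $h_i$ be obtained from $h^*$ by shrinking the class of $a_j$ to $P_j$ for each $j\leq i$. The variables removed from these classes receive $o$. Let $y_i$ be obtained from $h_i$ by replacing $a_{i+1},\dots,a_n$ with $o$. The algorithm knows $y_i$ but not $h_i$. We maintain
\[
\cost'(y_i)\leq i\eta,\qquad \cost'(h_i)\leq\lambda+i^2\eta\leq2\lambda .
\]
This holds for $i=0$.

Let $i<n$, $a=a_{i+1}$ and $N=y_i^{-1}(o)$. For $Y\subseteq N$, let $y_i[Y]$ be $y_i$ with the variables of $Y$ relabeled $a$. Since $y_i$ does not use $a$, we have $s_a(y_i[Y],y_i[Y'])=y_i[Y\setminus Y']$. So the remaining constraints that $y_i$ satisfies form a difference system on $N$, in which $Y$ passes a test if $y_i[Y]$ satisfies the constraint.

Let $X$ be the class of $a$ under $h^*$. The assignment $y_i[X]$ is the image of $h_i$ under the maps $\hat s_{a_j}$ with $j>i+1$. Hence $X$ fails at most $2\lambda$ tests. Apply Lemma~\ref{pieces} with $2\lambda$ in place of $\lambda$, with $p=1$ and with $\epsilon=1/(2d^2)$.

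In case (a) we guess $X$ and finish by induction, using the original instance and the set $I\setminus\{a\}$. In case (b) we guess a nonempty set $P_{i+1}\subseteq X$ that fails at most $\eta$ tests. Then $y_{i+1}=y_i[P_{i+1}]$ has $\cost'$ at most $(i+1)\eta$. Moreover
\[
h_{i+1}=g_{i+1}(h_i,y_{i+1}).
\]
Indeed, the two arguments differ only on $X\setminus P_{i+1}$, where they are $(a_{i+1},o)$, and on the classes of the $a_j$ with $j>i+1$, where they are $(a_j,o)$. By (\ref{pol}),
\[
\cost'(h_{i+1})\leq\lambda+i^2\eta+(i+1)\eta\leq\lambda+(i+1)^2\eta .
\]

If case (a) never occurs, we reach $y_n=h_n$. This assignment is surjective and has $\cost'\leq n\eta<\lambda$, so it is optimal.
\end{proof}

\begin{theorem}\label{alg}
If $\B$ is a subtractive template on any finite domain, then $\MSC(\B)$ is in PO.
\end{theorem}

\begin{proof}
Under (S1), apply Lemma~\ref{view} to every view. Either some list contains an optimal assignment, or we can guess all the maps $u\circ h^*$, which determine $h^*$. Under (S2), Lemma~\ref{view} gives an optimal assignment or the classes of all labels other than $o$ and $a$. We then apply Lemma~\ref{peel} with $I=\{a\}$. Under (S3), apply Lemma~\ref{peel} with $I=B\setminus\{o\}$.
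\end{proof}

\section{Hardness for $\MSC(\B)$}

In this section $\B$ is closed. We give four reductions and then record what follows when they do not apply. Using generated relations to control all surjective solutions is an idea of Chen \cite{Chen}. The Minimum Distance problem was used for Boolean templates in \cite{FUZ}.

We call a constraint \emph{hard} if it is repeated more often than the total number of the other, \emph{soft}, constraints. If some surjective assignment satisfies all hard constraints, then every optimal one does. We use the same symbol for a variable and its value. Recall that \textsc{Max-DiCut}, which contains \textsc{Max-Cut}, is APX-hard \cite{PY}.

\begin{lemma}\label{apx}
If $\B$ has a constant polymorphism, then $\MSC(\B)$ has a PTAS. Otherwise it is APX-complete.
\end{lemma}

\begin{proof}
Membership in APX and the PTAS are from \cite{BZ}. For the PTAS, let $r$ be the largest arity. Give distinct labels to the $d$ variables with fewest occurrences, and give the constant to all others. This violates at most $rdm/|V|$ constraints, and instances with few variables are solved by exhaustive search.

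Suppose there is no constant polymorphism. Take distinct labels $a,b$ in the image of a unary polymorphism with smallest image. Then $g(a)\neq g(b)$ for every unary polymorphism $g$. Let $Q$ be generated by the tuple $((c)_{c\in B},a,b)$.

Given a digraph, use variables $\bar z=(z_c)_{c\in B}$ and a variable $x_v$ for each vertex. Add the constraint $Q(\bar z,x_v,x_w)$ for each arc $vw$. The satisfied arcs all leave the set $\{v:x_v=z_a\}$. Conversely, setting $z_c=c$ turns any directed cut into a surjective assignment of the same value. This reduction preserves approximation ratios.
\end{proof}

\begin{definition}
Let $P=\{a,b\}$ be a pair and $f$ a $k$-ary polymorphism.
\begin{itemize}
\item $f$ \emph{covers} $P$ if $f(P^k)\cup\hat f(B\setminus P)=B$.
\item $f$ \emph{merges} $P$ if $\hat f(a)=\hat f(b)$.
\item $f$ \emph{stabilizes} $P$ if $f(P^k)\subseteq P$ and $\hat f$ fixes every label outside $P$.
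\item $f$ is \emph{affine on $P$} if it takes at most two values on $P^k$ and is an affine function $\F_2^k\to\F_2$ there.
\end{itemize}
\end{definition}

\begin{lemma}\label{merge}
If for some pair $P=\{a,b\}$ no polymorphism both covers and merges $P$, then $\MSC(\B)$ is NP-hard.
\end{lemma}

\begin{proof}
Let $R$ be generated by the tuples $((c)_{c\in B},t)$ with $t\in P^{d-1}$. Given a digraph, use the same variables as in Lemma~\ref{apx}. Add the hard constraint $R(\bar z,x_{v_1},\dots,x_{v_{d-1}})$ for every sequence of $d-1$ vertices. For each arc $vw$, add the soft constraint $x_v=z_a\wedge x_w=z_b$. A directed cut gives a surjective assignment with $z_c=c$ that satisfies all hard constraints and the soft constraints of the cut arcs.

Conversely, take a surjective assignment that satisfies the hard constraints. Choose $v_1,\dots,v_{d-1}$ so that their variables carry all labels missing from $\bar z$. The corresponding constraint gives a polymorphism $f$ with $\hat f(c)=z_c$ for all $c$ and $x_{v_i}\in f(P^k)$ for all $i$. This $f$ covers $P$, so $z_a\neq z_b$. The satisfied arcs therefore lie in a directed cut.
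\end{proof}

Computing the minimum weight of a nonzero word in a linear code is NP-hard over every finite field \cite{Var,AK}. Over $\F_2$ and $\F_3$ we may assume that the code is nonzero and is given by a nonempty system of equations $\xi_i+\xi_j=\xi_l$. The unknowns are the coordinates $\xi_1,\dots,\xi_n$ and some partial sums, which are linear functions of the coordinates.

\begin{lemma}\label{parity}
Let $P=\{a,b\}$ be a pair and $U\subseteq B$. Then $\MSC(\B)$ is NP-hard if both of the following hold.
\begin{enumerate}
\item[(i)] For every polymorphism $f$ that covers $P$ and every $\ell\in U$, the indicator function $[f=\ell]$ is affine on $P^k$.
\item[(ii)] For every unary polymorphism $g$, some label in $U$ equals $g(a)$ or lies outside $g(B\setminus P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $a$ with $0$ and $b$ with $1$. Let $R$ be generated by the tuples $((c)_{c\neq b},t,\alpha,\beta,\alpha+\beta)$ with $t\in P^{d-1}$ and $\alpha,\beta\in P$. Its arity is $2d+1$.

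Given a binary code, use variables $\bar z=(z_c)_{c\neq b}$ and a variable $x_i$ for each unknown. For every equation $\xi_i+\xi_j=\xi_l$ and every sequence $\bar x$ of $d-1$ of the $x$-variables, add the hard constraint $R(\bar z,\bar x,x_i,x_j,x_l)$. For $i\leq n$, add the soft constraint $x_i=z_a$. A nonzero codeword gives a surjective assignment with $z_c=c$ whose cost is its weight.

Conversely, take a surjective assignment that satisfies the hard constraints. Fix a sequence $\bar x$ that carries all labels missing from $\bar z$. For each equation we obtain a polymorphism $f$ that covers $P$, and vectors $\bar\alpha,\bar\beta\in P^k$, such that $\hat f(c)=z_c$ for $c\ne b$ and
\[
z_a=f(\bar 0),\quad x_i=f(\bar\alpha),\quad x_j=f(\bar\beta),\quad x_l=f(\bar\alpha+\bar\beta).
\]
Only $d-2$ variables $z_c$ have $c\notin P$. So $z_a$ and the $x$-variables take at least two values between them. By (ii), one of these values is a label $\ell\in U$. Put $\xi_i=[x_i=\ell]+[z_a=\ell]$. This vector is nonzero, and by (i) it satisfies every equation. Since $\xi_i=1$ implies $x_i\neq z_a$, it gives a nonzero codeword whose weight is at most the cost.
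\end{proof}

\begin{lemma}\label{ternary}
If $B=\F_3$ and every polymorphism is affine over $\F_3$, then $\MSC(\B)$ is NP-hard.
\end{lemma}

\begin{proof}
The relation $x+y=w+z$ is invariant. Given a ternary code, use a variable $z$ and two variables $x_i,x_i'$ for each unknown. The hard constraints are $x_i+x_i'=z+z$ for each unknown, and $x_i+x_j=x_l+z$ for each equation. The soft constraints are $x_i=z$ for $i\leq n$. The hard constraints say that $\xi_i=x_i-z$ solves the system and $x'_i-z=-\xi_i$. Such an assignment is surjective exactly when $\xi\neq0$, and its cost is the weight of the codeword.
\end{proof}

\begin{remark}\label{repeat}
These reductions use relations of arity at most $2d+1$ and repeat a constraint at most $|V|^2$ times. A closed template also contains each such relation with two unconstrained coordinates appended. Filling these coordinates with different variables removes the repetitions.
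\end{remark}

Call a closed template \emph{unobstructed} if none of Lemmas~\ref{merge}, \ref{parity} and~\ref{ternary} applies to it. To extract subtractions we need an elementary fact about Boolean clones.

\begin{lemma}\label{boolean}
Suppose that a clone on $\{0,1\}$ contains a non-affine operation, and a nonconstant operation $f$ with $\hat f(0)=\hat f(1)$. Then it contains $\ominus_0$ or $\ominus_1$.
\end{lemma}

\begin{proof}
By symmetry assume $\hat f=0$. By identifying variables, assume that $f$ is binary and $f(1,0)=1$. Then $f$ is $\ominus_0$ or $x+y$. In the second case the clone contains all linear forms. A non-affine operation $g$ has vectors $\bar\alpha,\bar\beta$ with $g(\bar\alpha)+g(\bar\beta)+g(\bar\alpha+\bar\beta)+g(\bar0)=1$. Then
\[
g(x\bar\alpha)+g(y\bar\beta)+g(x\bar\alpha+y\bar\beta)+g(\bar0)=xy,
\]
and $x+xy=x\ominus_0y$.
\end{proof}

\begin{corollary}\label{two}
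Let $\B$ be unobstructed and let $P$ be a pair. Then some polymorphism covers and merges $P$, and some polymorphism covers $P$ and is not affine on $P$. If both can be chosen to stabilize $P$, then there is an $(o,a)$-subtraction with $\{o,a\}=P$.
\end{corollary}

\begin{proof}
The first statement follows from Lemma~\ref{merge} and from Lemma~\ref{parity} with $U=B$. The restrictions to $P$ of the stabilizing polymorphisms form a clone, and a polymorphism that covers $P$ is nonconstant on $P^k$. So Lemma~\ref{boolean} gives the second statement.
\end{proof}

\section{Complexity trichotomy for $\MSC(\B)$}

In this section we show, for two classes of closed templates, that an unobstructed template is subtractive. The trichotomies then follow from Sections 3 and 4.

\subsection{On arbitrary domains with unary relations}

\begin{theorem}\label{lists}
Let $\B$ be a closed template on any finite domain that contains the unary relation $\{0,a\}$ for every $a\in B$, including $a=0$.
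\begin{enumerate}
\item If the constant $0$ is not a polymorphism, then $\MSC(\B)$ is APX-complete.
\item If there is a $(0,a)$-subtraction for every $a\neq0$, then it is in PO.
\item In all other cases it is NP-hard and has a PTAS.
\end{enumerate}
\end{theorem}

\begin{proof}
Every polymorphism preserves $\{0\}$ and all the sets $\{0,a\}$. So $0$ is the only possible constant polymorphism, and the condition in the second case gives (S3). By Lemma~\ref{apx} and Theorem~\ref{alg}, it remains to find a $(0,a)$-subtraction when $\B$ is unobstructed.

Let $f$ cover $P=\{0,a\}$. Since $f$ preserves $P$, we have $f(P^k)=P$, and $\hat f$ permutes $B\setminus P$. Hence a suitable power $f*\dots*f$ covers and stabilizes $P$. The power merges $P$ if $f$ does. It is not affine on $P$ if $f$ is not: by fixing all innermost blocks but one, we recover $f$ or its negation on $P$. Corollary~\ref{two} now gives a subtraction on $P$. It preserves $\{0\}$, so it is a $(0,a)$-subtraction.
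\end{proof}

\subsection{On 3-element domains}

\begin{theorem}\label{main}
Let $\B$ be a closed template on three elements.
\begin{enumerate}
\item If $\B$ has no constant polymorphism, then $\MSC(\B)$ is APX-complete.
\item If $\B$ is subtractive, then it is in PO.
\item In all other cases it is NP-hard and has a PTAS.
\end{enumerate}
\end{theorem}

By Lemma~\ref{apx} and Theorem~\ref{alg}, it suffices to prove that an unobstructed template $\B$ on three elements is subtractive. We fix such a template and distinguish cases by the number of narrow pairs. We start with two observations.

First, some surjective polymorphism $G$ has $\hat G$ constant. To see this, take a surjective $G$ with $\hat G(B)$ as small as possible. If $\hat G(B)$ contained a pair, we could take $f$ covering and merging it. Then $f*G$ would be surjective with a smaller diagonal image. Composing with $G$, we obtain:
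\begin{equation}\label{full}
\text{a full pair $P$ has a polymorphism $f$ with $f(P^k)=B$ and $\hat f$ constant.}
\end{equation}

Second, write $P\to Q$ for pairs $P,Q$ if $f(P^k)=Q$ for some polymorphism $f$. This relation is reflexive and transitive. If $P$ is narrow and $P\to Q$, then $Q$ is narrow. If $f$ covers a narrow pair $P$, then $f(P^k)$ is a narrow pair $Q$, and $\hat f$ maps the label outside $P$ to the label outside $Q$.

\begin{lemma}\label{n3}
Some pair is full.
\end{lemma}

\begin{proof}
Suppose that all pairs are narrow. Let $P=\{a,b\}$ be any pair and $t$ the third label. Take a polymorphism that covers and merges $P$. By identifying variables we get a binary polymorphism $f$ with
\[
f(a,a)=f(b,b)=c_1,\qquad f(a,b)=c_2,\qquad f(t,t)=c_3,
\]
where $c_1,c_2,c_3$ are distinct. So $P\to\{c_1,c_2\}$, and $\hat f$ maps both other pairs onto $\{c_1,c_3\}$.

Any two pairs $P_1,P_2$ are comparable under $\to$. Otherwise let $P$ be the third pair. Then $\{c_1,c_3\}$ must be $P$, so $\{c_1,c_2\}$ is $P_1$ or $P_2$, and transitivity makes $P_1,P_2$ comparable after all. Hence some pair $P_0$ has $P_0\to Q$ for every pair $Q$.

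Next, $f$ takes all three values on a product $Q\times Q'$ of two pairs. (This is a case of a classical lemma of Yablonskii.) If it does not do so on $\{b,t\}\times\{b,t\}$ or on $\{a,t\}\times\{b,t\}$, then $f(t,b)\in\{c_1,c_3\}\cap\{c_2,c_3\}$. In that case it does so on $\{a,t\}\times\{a,b\}$. Substituting into $f$ polymorphisms that witness $P_0\to Q$ and $P_0\to Q'$ shows that $P_0$ is full, a contradiction.
\end{proof}

\begin{lemma}\label{n2}
If exactly two pairs are narrow, then \textup{(S3)} holds.
\end{lemma}

\begin{proof}
Let the narrow pairs be $P_1=\{0,1\}$ and $P_2=\{0,2\}$. Let $f$ cover $P_1$. Then $f(P_1^k)=P_i$ and $\hat f(2)=3-i$ for some $i\in\{1,2\}$. Also $\hat f(0)=0$, since otherwise $\hat f$ would map $P_2$ onto the full pair $\{1,2\}$. If $i=1$, then $f$ stabilizes $P_1$.

Suppose that $i=2$ for some such $f$. We claim that the transposition $\pi$ of $1$ and $2$ is then a polymorphism. Let $g$ cover and merge $P_1$. One of $g$ and $f*g$ covers and merges $P_1$ and maps it onto $P_2$. Identifying variables gives a binary polymorphism $f'$ with
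\[
f'(0,0)=f'(1,1)=0,\qquad f'(1,0)=2,\qquad f'(2,2)=1 .
\]
Let $e(x)=f'(x,x)$. The map $w(x)=f'(e(x),e(e(x)))$ sends $0,1,2$ to $0,0,2$. Hence $f'(x,w(x))=\pi(x)$, as claimed.

So every $f$ that covers $P_1$ either stabilizes $P_1$, or does so after composition with the polymorphism $\pi$. Corollary~\ref{two} gives a subtraction $s$ on $P_1$. It covers $P_1$, so $\hat s(0)=0$, and $s$ is a $(0,1)$-subtraction. It preserves $P_2$, because $P_2$ is narrow and $\hat s$ fixes both of its labels. The same argument applies with $1$ and $2$ exchanged.
\end{proof}

\begin{lemma}\label{n1}
If exactly one pair is narrow, then \textup{(S2)} holds.
\end{lemma}

\begin{proof}
Every polymorphism that covers the narrow pair stabilizes it. So Corollary~\ref{two} gives a subtraction $s$ on it. Name the labels so that $s$ is a $(0,2)$-subtraction. Then $e=\hat s$ is the indicator function of the label $1$.

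The pair $Q=\{0,1\}$ is full. Consider the clone of restrictions to $Q$ of the polymorphisms that preserve $Q$. It contains the restriction of $e\circ f$ for every polymorphism $f$. By (\ref{full}), it contains a nonconstant operation with constant diagonal.

Suppose that all its operations are affine. Then Lemma~\ref{parity} applies to $Q$ with $a=0$ and $U=\{1\}$. Condition (i) holds because $[f=1]=e\circ f$. For (ii), note that $g(2)=1$ implies $g(0)=1$, since otherwise $g$ would map $\{0,2\}$ onto a full pair. This contradicts the choice of $\B$.

By Lemma~\ref{boolean}, the clone contains a difference operation. So $e$ is a view, and it separates $1$ from both other labels.
\end{proof}

The last case uses a theorem of P\'alfy \cite{Pal}. Suppose that a clone on at least three elements contains all constants and an operation that depends on at least two variables. If all its unary operations are constants or permutations, then it is the clone of affine operations of a vector space. The calculation at the end of the next proof is related to Szendrei's classification of term minimal algebras \cite{Sze}, which we do not use.

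\begin{lemma}\label{n0}
If all pairs are full, then \textup{(S1)} holds.
\end{lemma}

\begin{proof}
No pair is an invariant set. The values of the constant polymorphisms form a nonempty invariant set $C$. So $C=B$, or we may assume $C=\{0\}$. In the second case every polymorphism preserves $\{0\}$, and each of $1$ and $2$ generates $B$. Then there are unary polymorphisms with $1\mapsto2$ and with $2\mapsto1$.

\medskip\noindent\emph{Case 1: the image of some unary polymorphism $u$ is a pair.}
We first find a pair $Q$ such that the unary polymorphisms with image $Q$ separate any two labels.

If $C=B$, let $Q=u(B)$. Given a pair $P$, take $f$ with $f(P^k)=B$. Then $u\circ f$ is nonconstant on $P^k$, so its value changes when some single coordinate changes. Fixing the other coordinates by constants gives the required map.

If $C=\{0\}$, let $Q=\{0,1\}$. The image $\{0,2\}$ can be mapped onto $Q$, so it suffices to separate labels by maps whose image is a pair, and we may assume $u(B)=Q$. Composing $u$ with the maps $1\mapsto2$ and $2\mapsto1$ where necessary, we separate $0$ from $1$ and from $2$. Suppose that no map whose image is a pair separates $1$ from $2$. Let $\rho$ be the relation generated by $(1,2)$. It contains $(u(1),u(2))=(1,1)$. A unary polymorphism with $g(1)=0$ is not a permutation, so it has $g(2)=0$. Thus $(0,c)\in\rho$ only for $c=0$. Take $f$ as in (\ref{full}) for the pair $\{1,2\}$. Then $(0,f(t))=(\hat f(1),f(t))\in\rho$ for all $t\in\{1,2\}^k$, which contradicts $f(\{1,2\}^k)=B$.

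Now take $f$ as in (\ref{full}) for $Q$, and let $u_1,\dots,u_j$ be separating maps with image $Q$. On $Q^k$, each $u_i\circ f$ is nonconstant and has constant diagonal. They are not all affine, since together they would form an affine map $\F_2^k\to\F_2^j$ with exactly three values. By Lemma~\ref{boolean}, some polymorphism agrees with a difference operation on $Q$. So the $u_i$ are views.

\medskip\noindent\emph{Case 2: every unary polymorphism is a constant or a permutation.}
The operations in (\ref{full}) depend on at least two variables. If $C=B$, then P\'alfy's theorem shows that Lemma~\ref{ternary} applies. So $C=\{0\}$, and with $B=\F_3$ the unary polymorphisms are $0$, $x$ and $-x$. For every polymorphism $f$ and tuple $t$, the map $x\mapsto f(xt)$ is one of these. Hence $f(-t)=-f(t)$.

We show that $\ominus_0$ is a polymorphism, so that the identity is a view. Write a binary polymorphism as the list of its values at $(1,0),(0,1),(1,1),(1,-1)$. Then $\ominus_0=[1,0,0,1]$. Replacing $y$ with $-y$ turns $[p,q,r,s]$ into $[p,-q,s,r]$. So it suffices to produce $[1,0,1,0]$.

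Applying (\ref{full}) to $\{0,1\}$ and identifying variables gives a polymorphism $f=[1,\alpha,0,\beta]$. Since $\{1,-1\}$ is full, some polymorphism takes the values $1$ and $0$ at two tuples in $\{1,-1\}^k$. Substituting $\pm x$ and $\pm y$ gives a polymorphism $g$ with $g(1,1)=1$ and $g(1,-1)=0$.

It also suffices to produce $\nu=[1,0,0,0]$. Indeed, $\nu(x,\nu)=[0,0,1,1]$, then $\nu(\nu(x,\nu),g)=[0,0,0,1]$, and finally $\nu(x,[0,0,0,1])=[1,0,1,0]$.

Let $\alpha=0$. Then $f=\ominus_0$ if $\beta=1$, $f=\nu$ if $\beta=0$, and $f(f,y)=\nu$ if $\beta=-1$.

Let $\alpha\neq0$. Then $f(x,y)$ or $f(x,-y)$ has the form $\sigma=[1,1,p,q]$ with $pq=0$.
\begin{itemize}
\item If $p=0$, exchange the arguments if necessary so that $q\in\{0,1\}$. Then $\sigma(y,\sigma)=[1,0,1,-1]$ and $g(x,\sigma(y,\sigma))=[1,0,1,0]$.
\item If $\sigma=[1,1,1,0]$, then $\sigma(\sigma(x,-y),y)=[1,0,1,0]$.
\item If $\sigma=[1,1,-1,0]$, then $\sigma=x+y$, so all linear forms are polymorphisms. Lemma~\ref{ternary} does not apply, so some polymorphism is not additive. Substituting linear forms gives a nonlinear binary polymorphism. Any two of the nine linear lists differ in three entries. So the Hamming balls of radius one around them, each of size nine, partition all $81$ lists. Subtracting the nearest linear list leaves a list with exactly one nonzero entry. An invertible linear substitution turns it into $\nu$.\qedhere
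\end{itemize}
\end{proof}

Lemmas~\ref{n3}--\ref{n0} complete the proof of Theorem~\ref{main}.

Fullness on three elements is witnessed by three tuples over a pair. After identifying equal coordinates, the witness has arity at most $8$. So the criteria of Theorem~\ref{main} are decidable. They also make sense for an arbitrary clone in place of the polymorphisms of a template.

\begin{corollary}\label{clones}
Assume \textup{P}$\neq$\textup{NP}, and let $\mathcal C$ be a clone on three elements. Then $\MSC(\B)$ is in PO for every template $\B$ preserved by $\mathcal C$ if and only if $\mathcal C$ satisfies \textup{(S1)}, \textup{(S2)} or \textup{(S3)}.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{alg}. For necessity, take the relation whose tuples are the tables of the $8$-ary operations of $\mathcal C$, and extend it to a closed template with the same polymorphisms. This template is preserved by $\mathcal C$, and its polymorphisms of arity at most $8$ are exactly those of $\mathcal C$. Apply Theorem~\ref{main}.
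\end{proof}

\section{A template outside the trichotomy}

In this section we show that closure cannot simply be dropped from Theorem~\ref{main}. Let $\HH$ have domain $\{0,1,2\}$ and the relations
\[
U=\{0\},\qquad R=\{(w,x,y):\ w=0\ \Rightarrow\ (x=2\Leftrightarrow y=2)\}.
\]
The relation $R$ differs from the one in Example~\ref{ex3} only in the value of $w$ that activates it.

In \textsc{Hedge Cut} we are given an edge-colored multigraph and look for a nontrivial cut that meets the fewest colors. Jaffke et al.\ \cite[Theorem 1]{JLMPS} proved that it has no polynomial-time algorithm under the Exponential Time Hypothesis (ETH). We take ETH in its randomized form: 3-SAT has no bounded-error algorithm running in time $2^{o(n)}$.

Ghaffari, Karger and Panigrahi \cite{GKP} gave a randomized quasi-polynomial algorithm for \textsc{Hedge Cut}, which contracts edges and treats large and small colors separately. We follow this plan for a more general objective, and without randomness.

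\begin{lemma}\label{capped}
Let $G_1,\dots,G_p$ be multigraphs on a common set of $n\geq2$ vertices, and let $c_1,\dots,c_p$ be positive integers given in unary. Write $\delta_i(X)$ for the number of edges of $G_i$ that leave $X$. Then
\[
\varphi(X)=\sum_i\min\{c_i,\delta_i(X)\}
\]
can be minimized over nonempty proper subsets $X$ in time $L^{O(\log L)}$, where $L$ is the input size.
\end{lemma}

\begin{proof}
Delete loops. Use exhaustive search if $n<128$, and otherwise try all singletons. Suppose that a minimizer $X$ is strictly better than every singleton. We list polynomially many edge sets, each touching at least $n/128$ vertices, one of which has no edge leaving $X$. Contracting that set preserves $X$ and removes at least $n/256$ vertices. Recursing on all sets in the list then gives the time bound.

For each $i$, let every vertex $v$ \emph{pick} $\min\{c_i,\delta_i(\{v\})\}$ of its edges in $G_i$. We call $v$ the \emph{owner} of these picks. Sort the picks in $G_i$ by owner and deal them cyclically into $c_i$ \emph{bundles}. The picks in a bundle have distinct owners, and the sizes of these bundles differ by at most one. A set of picks is \emph{bad} if one of its edges leaves $X$. At most $2\delta_i(X)$ picks in $G_i$ leave $X$. Call $i$ \emph{large} if one of its bundles has more than $n/32$ picks, and \emph{small} otherwise.

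Suppose that some large $i$ has $\delta_i(X)<c_i$. Split each of its bundles into two halves. Each of the $2c_i$ halves has at least $n/64-1\geq n/128$ picks, and fewer than $2c_i$ of them are bad. So it suffices to list these halves for all large $i$.

Otherwise every large $i$ contributes $c_i$ to $\varphi(X)$. Guess the contribution $\lambda$ of the small indices. Their bundles include at most $2\lambda$ bad ones. Since $\varphi(\{v\})>\varphi(X)$, every vertex $v$ owns at least $\lambda+1$ picks in these bundles. Keep exactly $\lambda+1$ of them for each vertex.

We form $4(\lambda+1)$ disjoint groups of these bundles greedily. Let $W$ be the set of owners in the current group. While $|W|<n/32$, add an unused nonempty bundle with at least half of its owners outside $W$. A finished group has $|W|\leq n/16$, and hence at most $n/8$ picks. So at least $n(\lambda+1)/2$ picks remain unused throughout. Fewer than $n(\lambda+1)/32$ picks are owned by $W$ while the group is unfinished, so a suitable bundle always exists. At most $2\lambda$ groups are bad, so it suffices to list all the groups.
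\end{proof}

\begin{theorem}\label{hedge}
$\MSC(\HH)$ has a PTAS and can be solved exactly in time $L^{O(\log L)}$ on inputs of size $L$. Under the randomized ETH, it is neither in PO nor NP-hard.
\end{theorem}

\begin{proof}
The constant $0$ is a polymorphism, which gives the PTAS as in Lemma~\ref{apx}.

For the exact algorithm, guess variables $v_0,v_1$ with labels $0,1$. For each variable $w$, let $c_w$ be the number of constraints $U(w)$. Let $G_w$ have an edge $xy$ for each constraint $R(w,x,y)$. For $w\notin\{v_0,v_1\}$, add $c_w$ parallel edges $wv_0$ to $G_w$. Reset $c_{v_0}=m+1$.

Fix the class $X$ of the label $2$. A variable $w\notin X\cup\{v_0,v_1\}$ independently pays $c_w$ for the label $1$ or $\delta_w(X)$ for the label $0$. A variable $w\in X$ pays $c_w$, which is at most $\delta_w(X)$. The variable $v_0$ pays $\delta_{v_0}(X)$. So the least cost for this $X$ is
\[
c_{v_1}+\sum_{w\neq v_1}\min\{c_w,\delta_w(X)\}.
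\]
Identify $v_0$ with $v_1$, drop the terms with $c_w=0$, and apply Lemma~\ref{capped}. By symmetry we may take the side of the cut that avoids the identified vertex. If the problem were NP-hard, 3-SAT would have a quasi-polynomial algorithm, contrary to ETH.

It remains to reduce \textsc{Hedge Cut} to $\MSC(\HH)$. Fix a vertex $v_0$. Use the vertices as variables, together with a variable $z$ and a variable $w_i$ for each color. The hard constraints are $U(z)$, $R(z,z,v_0)$, all $R(z,z,w_i)$, and $R(w_i,x,y)$ for every edge $xy$ of color $i$. The soft constraints are $U(w_i)$.

In a surjective assignment that satisfies the hard constraints, the class of $2$ is a nonempty set $X$ of vertices that avoids $v_0$. Every color that leaves $X$ has $w_i=1$. Conversely, given such an $X$, label it $2$ and label the other vertices $1$. Set $z=0$, set $w_i=1$ for the colors that leave $X$, and set $w_i=0$ for the others. So the least cost equals the optimum of \textsc{Hedge Cut}.
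\end{proof}

This reduction repeats a constraint at most $|V|$ times. Appending an unconstrained coordinate to $U$ and $R$ therefore gives the same theorem for instances without repetitions.

\section{Further research}

Theorem~\ref{alg} and Lemmas~\ref{apx}, \ref{merge} and~\ref{parity} hold on all finite domains. What is missing on four or more elements is a description of the templates to which no such reduction applies.

\begin{open}
Is $\MSC(\B)$ in PO or NP-hard for every closed template $\B$?
\end{open}

For templates that are not closed, submodularity gives further polynomial-time cases, such as the chains solved in \cite{CXY}. By Theorem~\ref{hedge}, a classification must also allow for quasi-polynomial time, unless the randomized ETH fails.

\begin{open}
Is $\MSC(\B)$ solvable in quasi-polynomial time or NP-hard for every 3-element template $\B$?
\end{open}

\end{document}
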